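# A short proof that the (ℓ_p, ℓ_∞) Procrustes problem with p ≠ 2 can be solved efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fankhänel and Benner proved that for $a,b\in\mathbb C^N$ a global minimizer of $\|\mu a-b\|_\infty$ over $|\mu|=1$ can be computed in $\mathcal O(N^3)$ exact operations, square roots included. We give a shorter proof, which yields $\mathcal O(N^2)$ and needs no separate argument for degenerate data. It rests on sorting the rows so that comparing a row with its predecessors becomes a convex condition. We also derive the consequences for the $(\ell_p,\ell_q)$ Procrustes problem with $p\ne2$, for real data with any $q$ and for complex data with $q\in\{2,4,\infty\}$.

## 1 Introduction

In a Procrustes problem two matrices $A$ and $B$ are given, and one seeks an admissible matrix $U$ that makes $AU-B$ small. Schönemann [11] solved the classical version, in which $U$ is orthogonal and the error is measured in the Frobenius norm. Other error measures were studied by Watson [13] and Trendafilov [12].

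Fankhänel and Benner [6] let $U$ be an isometry of the $\ell_p$ norm and measured the error in the $\ell_q$ norm. For $p\neq2$ they concluded that a global minimum can be found efficiently for real data and every $q$, and for complex data and $q\in\{2,4,\infty\}$. The theorem behind the complex case $q=\infty$ is [6, Theorem 4.32]. It states that for arbitrary $a,b\in\mathbb C^N$ the problem

$$\text{minimize }\ \max_{1\le l\le N}|\mu a_l-b_l|\qquad\text{s. t. }\ |\mu|=1 \tag{1.1}$$

can be solved in $\mathcal O(N^3)$ operations.

We give a simpler proof of this theorem, with the bound $\mathcal O(N^2)$. The whole proof is in section 4.2 and uses no cited result. We also prove the other cases just listed, by standard arguments, so that the conclusion of [6] about exact solutions is recovered in full.

Chapter 2 reduces the Procrustes problem to one-dimensional problems. Chapter 3 describes the earlier approaches to (1.1) and what we take from them. The one-dimensional problems are solved in chapter 4.

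We count exact arithmetic operations, comparisons and square roots at unit cost. For real data and $q<\infty$, a $q$-th power also counts as one operation. For complex data and $q=4$, so does a complex cube root. The $j$-th row and the $k$-th column of $A$ are written $a_{j\cdot}$ and $a_{\cdot k}$, and $A^*$ is the conjugate transpose. The unit circle is $\mathbb T$. We put $\operatorname{sgn}z=z/|z|$ for $z\ne0$ and $\operatorname{sgn}0=1$.

## 2 The (ℓ_p, ℓ_q) Procrustes problem

**Definition 2.1** ([6]). *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $p,q\in[1,\infty]$, $n<N$ and $A,B\in\mathbb F^{N\times n}$. Let $\mathcal U_{n,p}$ be the set of all $U\in\mathbb F^{n\times n}$ with $\|U^*v\|_p=\|v\|_p$ for every $v\in\mathbb F^n$. The $(\ell_p,\ell_q)$ Procrustes problem is to minimize over $U\in\mathcal U_{n,p}$ the residual*

$$R(U)=\sum_{l,k}|(AU-B)_{lk}|^q\quad(q<\infty),\qquad R(U)=\max_{l,k}|(AU-B)_{lk}|\quad(q=\infty).$$

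The following description of the isometries is classical. We recall the duality argument; compare Li and So [8].

**Proposition 2.2.** *Let $p\ne2$. Then $U\in\mathcal U_{n,p}$ if and only if each row and each column of $U$ has exactly one nonzero entry, and this entry has modulus one.*

*Proof.* Such matrices clearly belong to $\mathcal U_{n,p}$. Conversely, if $U^*$ preserves the $\ell_p$ norm, then it maps the unit ball onto itself, so $U$ preserves the dual norm. Hence one of $U,U^*$, call it $V$, preserves an $\ell_s$ norm with $s<2$, while $V^*$ preserves an $\ell_{s'}$ norm with $s'>2$. For all $j,k$ this gives

$$\|v_{\cdot k}\|_2\le\|v_{\cdot k}\|_s=1=\|v_{j\cdot}\|_{s'}\le\|v_{j\cdot}\|_2 .$$

Since $\sum_k\|v_{\cdot k}\|_2^2=\sum_j\|v_{j\cdot}\|_2^2$, equality holds throughout. Now $\|v_{\cdot k}\|_2=\|v_{\cdot k}\|_s=1$ forces each column to have a single nonzero entry, of modulus one. These entries lie in different rows because $V$ is invertible. □

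As in [6], for $\mu\in\mathbb F$ with $|\mu|=1$ we define

$$\psi_{jk}(\mu)=\|\mu a_{\cdot j}-b_{\cdot k}\|_q^q\quad(q<\infty),\qquad \psi_{jk}(\mu)=\|\mu a_{\cdot j}-b_{\cdot k}\|_\infty\quad(q=\infty). \tag{2.1}$$

Let $\mu_{jk}$ be a minimizer of $\psi_{jk}$, and put $c_{jk}=\psi_{jk}(\mu_{jk})$. The next lemma is the decomposition of Fankhänel and Benner.

**Lemma 2.3.** *Let $p\ne2$. Let $\pi$ be a permutation minimizing $\sum_kc_{\pi(k),k}$ if $q<\infty$, or $\max_kc_{\pi(k),k}$ if $q=\infty$. The matrix with the entries $\mu_{\pi(k),k}$ in the positions $(\pi(k),k)$ and zeros elsewhere solves the $(\ell_p,\ell_q)$ Procrustes problem.*

*Proof.* By Proposition 2.2, a feasible $U$ is given by a permutation $\sigma$ and entries $d_k$ of modulus one in the positions $(\sigma(k),k)$. The $k$-th column of $AU$ is $d_ka_{\cdot\sigma(k)}$. For $q<\infty$ we get

$$R(U)=\sum_k\psi_{\sigma(k),k}(d_k)\ \ge\ \sum_kc_{\sigma(k),k}\ \ge\ \sum_kc_{\pi(k),k},$$

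with equality for the stated matrix. For $q=\infty$, replace the sums by maxima. □

To find $\pi$ we use the same two published results as [6]. For any real $n\times n$ matrix $(c_{jk})$, a permutation minimizing $\sum_kc_{\pi(k),k}$ can be computed in $\mathcal O(n^3)$ operations [7, chapter 11]. One minimizing $\max_kc_{\pi(k),k}$ can be computed in $\mathcal O(n^{2.5})$ operations [10].

## 3 Earlier methods for the case 𝔽 = ℂ and q = ∞

If all $a_l$ are nonzero, (1.1) is the weighted Euclidean 1-center problem [9] with the center restricted to a circle. Unweighted problems with other restrictions on the center are treated in [3]. Because the circle is not convex, there may be many local minima. We know of two earlier exact approaches.

### 3.1 Intersections of ellipses

The proof in [6] represents the $N$ squared residuals by ellipses on a cylinder in $\mathbb R^3$. A descent along these ellipses shows that a minimum lies at the lowest point of one ellipse or at an intersection of two. This gives up to $N^2$ points, each of which is tested against $N$ constraints. Horizontal ellipses have no distinguished lowest point and require a second argument.

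### 3.2 Upper envelopes

Two distinct squared residuals agree in at most two points of the circle, so the general theory of upper envelopes applies. One bounds the number of pieces of their maximum by the theorem of Davenport and Schinzel [5] on sequences without long alternations. One then constructs the pieces by Atallah's recursive merging [2], and finally minimizes on each piece. This takes $\mathcal O(N\log N)$ operations. It is asymptotically faster than our method, but it needs both the combinatorial bound and the construction of the envelope.

### 3.3 The ideas used here

From [6] we keep the idea of searching among the crossings and the minima of single residuals. Ordering curves by their height at infinity is familiar in computational geometry; see [1] for pseudo-lines. A related count occurs in Fortune's algorithm, where each new parabola enters the beach line in a single arc [4, section 7.2].

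We claim no novelty for these devices separately. Our contribution is to use such an ordering in (1.1), where it gives a list of $\mathcal O(N)$ candidates directly.

## 4 The one-dimensional minimization problems

Fix a pair $(j,k)$ and write $a=a_{\cdot j}$, $b=b_{\cdot k}$ and $\psi=\psi_{jk}$. With $z_l=\bar a_lb_l$ and $\gamma_l=|a_l|^2+|b_l|^2$ we have

$$|\mu a_l-b_l|^2=\gamma_l-2\Re(\bar\mu z_l)\qquad(\mu\in\mathbb T). \tag{4.1}$$

### 4.1 The case 𝔽 = ℝ and the cases 𝔽 = ℂ, q ∈ {2, 4}

**Lemma 4.1.** *If $\mathbb F=\mathbb R$ and $q\in[1,\infty]$, or if $\mathbb F=\mathbb C$ and $q\in\{2,4\}$, then a global minimizer of $\psi$ can be computed in $\mathcal O(N)$ operations.*

*Proof.* For $\mathbb F=\mathbb R$, compare $\psi(1)$ with $\psi(-1)$. For $\mathbb F=\mathbb C$ and $q=2$, summing (4.1) shows that $\operatorname{sgn}\sum_lz_l$ is a minimizer. Both cases are as in [6].

For $q=4$ put $u=\sum_lz_l^2$ and $v=\sum_l\gamma_lz_l$. Squaring and summing (4.1) gives

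$$\psi(\mu)=\text{const}+\bar u\mu^2+u\mu^{-2}-2\bar v\mu-2v\mu^{-1}.$$

If $u=v=0$, take $\mu=1$. Otherwise, differentiating $\psi(e^{i\xi})$ with respect to $\xi$ shows that every minimizer is a root of the nonzero polynomial $\bar u\mu^4-\bar v\mu^3+v\mu-u$. Compute its roots by radicals and take the best one on $\mathbb T$. □

### 4.2 The case 𝔽 = ℂ and q = ∞

Now $\psi(\mu)=\max_l|\mu a_l-b_l|$. This function does not depend on the order of the rows, so we sort them such that

$$|a_1-b_1|\ge|a_2-b_2|\ge\dots\ge|a_N-b_N|. \tag{4.2}$$

The Cayley map $\mu(t)=(t+i)/(t-i)$ is a homeomorphism from $\mathbb R$ onto $\mathbb T\setminus\{1\}$.

**Definition 4.2.** *For $l=1,\dots,N$ and $t\in\mathbb R$ let*

$$Q_l(t)=(1+t^2)\,|\mu(t)a_l-b_l|^2=|(a_l-b_l)t+i(a_l+b_l)|^2,$$

$$J_l=\{t\in\mathbb R\ :\ Q_m(t)-Q_l(t)\le0\ \text{ for all }m<l\}.$$

Each $Q_l$ is a real polynomial of degree at most two, in which $t^2$ has the coefficient $|a_l-b_l|^2$. By (4.2), $Q_m-Q_l$ is convex for $m<l$. **Hence $J_l$ is a closed interval.** It may be empty, a single point or unbounded, and $J_1=\mathbb R$.

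**Lemma 4.3.** *The minimum of $\psi$ on $\mathbb T$ is attained at one of the following at most $3N-1$ points:*

$$1,\qquad \operatorname{sgn}z_1,\dots,\operatorname{sgn}z_N,\qquad \mu(t)\ \text{ with $t$ a finite endpoint of one of }J_2,\dots,J_N. \tag{4.3}$$

*Proof.* Suppose that $1$ is not a minimizer. Then the minimizers form a nonempty compact subset of $\mathbb T\setminus\{1\}$, so there is a least $t_0$ for which $\mu(t_0)$ is a minimizer. Let $l$ be the largest index with $Q_l(t_0)=\max_mQ_m(t_0)$. Then $t_0\in J_l$, and if $t_0$ is an endpoint of $J_l$, we are done.

Otherwise, all $t$ near $t_0$ satisfy $Q_l(t)\ge Q_m(t)$ for every $m$. For $m<l$ this holds because $t\in J_l$, and for $m>l$ it follows from $Q_l(t_0)>Q_m(t_0)$ by continuity. By (4.1),

$$\psi(\mu)^2=\gamma_l-2\Re(\bar\mu z_l)\qquad\text{for all $\mu\in\mathbb T$ near }\mu(t_0).$$

The right-hand side is not constant, since $t_0$ was chosen least. Its only local minimizer on $\mathbb T$ is therefore $\operatorname{sgn}z_l$, so $\mu(t_0)=\operatorname{sgn}z_l$. □

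**Theorem 4.4.** *For arbitrary $a,b\in\mathbb C^N$, a global minimizer of (1.1) and the minimal value can be computed with $\mathcal O(N^2)$ exact arithmetic operations, comparisons and square roots.*

*Proof.* Use the following algorithm.

1. Sort the rows according to (4.2).
2. For each $l$, solve the $l-1$ inequalities $Q_m-Q_l\le0$ with $m<l$, and intersect the solution intervals to obtain $J_l$.
3. Evaluate $\psi$ at the points (4.3) and return a best one.

The result is correct by Lemma 4.3. Each inequality in step 2 has degree at most two, so its solution interval is found in constant time, as is the intersection of two intervals. Step 3 consists of at most $3N-1$ evaluations of cost $\mathcal O(N)$. Thus every step takes $\mathcal O(N^2)$ operations. □

**Example 4.5.** Let $a=(1,1)^T$ and $b=(-1,i)^T$. Then $Q_1(t)=4t^2$, $Q_2(t)=2(t-1)^2$ and $J_2=[-1-\sqrt2,\,-1+\sqrt2]$. The points (4.3) are

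$$1,\quad -1,\quad i,\quad \frac{1-i}{\sqrt2},\quad \frac{-1+i}{\sqrt2}.$$

The values of $\psi^2$ there are $4,\ 2,\ 2,\ 2+\sqrt2,\ 2-\sqrt2$, so the last point is optimal.

**Remark 4.6.** The intervals $J_l$ also give the combinatorial bound needed in section 3.2. Let $l$ be the largest index attaining $\max_mQ_m(t)$. Then $t\in J_l$, and $t\notin J_m$ for $m>l$. So $l$ is determined by the intervals containing $t$, and it can change only at their at most $2N-2$ finite endpoints. Hence the upper envelope of the $Q_m$ has at most $2N-1$ pieces.

### 4.3 The solution of the Procrustes problem

**Corollary 4.7.** *Let $p\in[1,\infty]\setminus\{2\}$ and $n<N$, and count operations as in chapter 1. A global solution of the $(\ell_p,\ell_q)$ Procrustes problem can be computed*

*(i) in $\mathcal O(n^2N)$ operations if $\mathbb F=\mathbb R$ and $q\in[1,\infty]$, or if $\mathbb F=\mathbb C$ and $q\in\{2,4\}$;*

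*(ii) in $\mathcal O(n^2N^2)$ operations if $\mathbb F=\mathbb C$ and $q=\infty$.*

*Proof.* Minimize the $n^2$ functions (2.1) by Lemma 4.1 or Theorem 4.4, and apply Lemma 2.3. Finding the permutation takes $\mathcal O(n^3)$ operations, which is within both bounds because $n<N$. □

## 5 Conclusions

Once the rows are sorted by their residual at $\mu=1$, each row dominates its predecessors on a single interval. Theorem 4.32 of [6] follows from this observation and one extremal choice, with $\mathcal O(N^2)$ in place of $\mathcal O(N^3)$. Unlike the proof in [6], the argument needs no geometry in $\mathbb R^3$ and no second treatment of constant residuals. Unlike the envelope method, it needs no Davenport–Schinzel sequences, no recursion and no construction of the envelope.

We have not treated $p=2$. For complex data with $q\notin\{2,4,\infty\}$, approximate and local methods are proposed and analyzed in [6], and we make no claim about them.
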